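# THE GAIN FROM AFFINE INVARIANCE IN THE GAUSS-NEWTON METHOD FOR CONVEX INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an inclusion $F(x)\in C$ between Euclidean spaces, with $C$ a closed convex cone and $F'$ Lipschitz, Li and Ng replaced Robinson's convergence criterion by an affine invariant one. For equations, this is just Robinson's criterion in suitable coordinates. We ask what happens for inclusions. Let $\kappa(C)$ be the largest factor by which the invariant criterion can improve on Robinson's, when the latter is given the best linear coordinates on the target space. We prove that $\kappa(C)$ equals $\sqrt p$ for $p\ge1$ inequalities and any number of equations, $\sqrt2$ for a Lorentz cone of any dimension, and $\sqrt{1+\binom r2}$ for every irreducible symmetric cone of rank $r$. The last value is the maximum over all hyperbolicity cones of degree $r$. For products of irreducible symmetric cones of ranks $r_j$ and Jacobians of rank at most $\rho$, the square of the factor is $\sum_j r_j\min\{r_j,\rho\}$ up to absolute constant factors.

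*2020 Mathematics Subject Classification.* 65H10, 90C30; Secondary 52A21, 90C22.

*Key words and phrases.* Gauss-Newton method, convex process, weak-Robinson condition, affine invariance, Banach–Mazur distance, hyperbolicity cone.

## 1. Introduction

Let $F:\mathbb R^v\to\mathbb R^m$ be continuously differentiable and let $C\ne\mathbb R^m$ be a closed convex cone. Robinson [16] proposed to solve

$$F(x)\in C \tag{1.1}$$

by the iteration $x_{k+1}=x_k+d_k$, where $d_k$ is the shortest vector with $F(x_k)+F'(x_k)d_k\in C$. Put $Td=F'(x_0)d-C$ and $\xi=\|x_1-x_0\|$. Suppose that $T$ is surjective (the Robinson condition) and that $F'$ is Lipschitz with modulus $K$ on the ball $\mathbf B(x_0,2\xi)$. Robinson proved convergence to a solution when

$$2K\|T^{-1}\|\,\xi\le1. \tag{1.2}$$

Li and Ng ([10], [11, Theorem 5.3]) weakened surjectivity to their weak-Robinson condition and replaced (1.2) by

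$$2L\xi\le1, \tag{1.3}$$

where $L$ is the least constant with $\|T^{-1}(F'(x)-F'(x'))\|\le L\|x-x'\|$ on the ball. Robust and inexact versions are given in [4, 5].

Replacing $(F,C)$ by $(AF,AC)$, with $A$ nonsingular, changes neither the iterates nor $L$ [11, Remark 4.3]. It does change $K\|T^{-1}\|$, to a number $L_A\ge L$. A comparison in fixed coordinates, such as [11, Example 5.13], therefore leaves the following question open.

> *Is (1.3) anything more than (1.2) in well-chosen coordinates? If so, by how much?*

For $C=\{0\}$ it is nothing more, since one can take $\|Ay\|=\|F'(x_0)^\dagger y\|$, as in Deuflhard and Heindl [1]. In general, let $\kappa(C)$ be the supremum of $\inf_AL_A/L$ over all problems with cone $C$ and any number of unknowns. We obtain the following values, none of which changes when equations are added.

| $C$ | $\kappa(C)^2$ |
|---|---|
| polyhedral, with $p=\dim C-\dim(C\cap-C)\ge1$ | $p$ |
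| Lorentz cone of any dimension | $2$ |
| positive semidefinite matrices of order $r$ | $1+\binom r2$ |
| hyperbolicity cone of degree $r$ | at most $1+\binom r2$ |
| product of $k$ Lorentz cones | between $2k$ and $4k+1$ |

Among pointed cones of dimension at least two, the Lorentz cones are the only ones with the least value $\sqrt2$. For reducible symmetric cones in general we determine $\kappa(C)$ only up to a factor $\sqrt{5/2}$. As in [11], all norms are Euclidean. This matters: for pointed $C$ and surjective $T$, a non-Euclidean norm on $\mathbb R^m$, namely (3.1) below, turns (1.2) into (1.3).

The closest work that we know of concerns linear conic systems. Epelman and Freund [2] used Löwner–John ellipsoids to compare an invariant condition measure with the best condition number attainable by preconditioning; see also [14, 15]. In our problem, John's theorem [8] gives $\kappa(C)\le\sqrt m$, and the familiar rounding at an analytic center [12] gives a bound of the order of the barrier parameter. We use both ideas. They do not by themselves give the exact constant for semidefinite cones, and for $k$ Lorentz cones they give $\sqrt m$ and $O(k)$ where the true order is $\sqrt k$. Our lower bounds use averaging over signs, a standard device for Banach–Mazur distances [17].

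Section 2 collects facts on barriers. Section 3 turns the question into one about a seminorm attached to $T$. The main upper bounds are proved in Section 4. Section 5 gives the lower bounds, returns to the convergence criteria, and closes with an extremal example.

## 2. Preliminaries

We write $y\preceq z$ if $z-y\in C$, and put $\operatorname{lin}C=C\cap-C$. A cone is *proper* if it is closed, convex, pointed and has nonempty interior. The image $C_0$ of $C$ in $\operatorname{span}C/\operatorname{lin}C$ is proper, and we put $p=\dim C_0$. A *Lorentz cone* is a cone of dimension at least two that is linearly isomorphic to $\{(t,h):\|h\|\le t\}$.

A *Euclidean seminorm* is the square root of a positive semidefinite quadratic form. Quotients of Euclidean seminorms are Euclidean. If $q$ is Euclidean and the real random variables $\chi_\alpha$ are orthonormal, then

$$\mathbb E\,q\Big(\sum_\alpha\chi_\alpha y_\alpha\Big)^2=\sum_\alpha q(y_\alpha)^2. \tag{2.1}$$

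By John's theorem, every norm $N$ on a space of dimension $n$ satisfies $q\le N\le\sqrt n\,q$ for some Euclidean norm $q$.

A *$\nu$-normal barrier* for a proper cone $C$ is a self-concordant barrier $f$ with $f(ty)=f(y)-\nu\log t$ for $t>0$. For $e\in\operatorname{int}C$ put

$$\langle y,z\rangle_e=f''(e)[y,z],\qquad \|y\|_e^2=\langle y,y\rangle_e,\qquad \operatorname{tr}_ey=-f'(e)y.$$

It is known [12, Sections 2.1 and 2.3] that $\|\cdot\|_e$ is a norm, $\operatorname{tr}_ey=\langle e,y\rangle_e$, $\operatorname{tr}_ee=\nu\ge1$, and

$$\pm g\preceq\|g\|_e\,e\quad(g\in\mathbb R^m),\qquad \|c\|_e\le\operatorname{tr}_ec\quad(c\in C). \tag{2.2}$$

In particular, $\nu=1$ only for a half-line.

A homogeneous polynomial $P$ of degree $r$ is *hyperbolic* if, for some $e_0$ with $P(e_0)>0$, all the polynomials $t\mapsto P(y+te_0)$ have only real zeros. The closure $C$ of the component of $\{P\ne0\}$ containing $e_0$ is a *hyperbolicity cone of degree $r$*. It is convex, and $P$ has no zero in $\mathbb R^m+i\operatorname{int}C$ [6]. If $C$ is pointed, $-\log P$ is an $r$-normal barrier [7], and we always use this one. The facts in the next lemma are known; see [7, 12, 13].

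**Lemma 2.1.** *Let $f$ be a $\nu$-normal barrier for $C$, and let $e\in\operatorname{int}C$.*

(i) *If $\nu>1$ and $\operatorname{tr}_eg=0$, then $\pm g\preceq\sqrt{1-1/\nu}\,\|g\|_e\,e$.*

(ii) *If $f=-\log P$ with $P$ hyperbolic and $c,c'\in C$, then $\langle c,c'\rangle_e\ge0$ and $\operatorname{tr}_{e+c'}c\le\operatorname{tr}_ec$.*

*Proof.* (i) By scaling, let $\|g\|_e^2=1-1/\nu$. Then $\|e/\nu\pm g\|_e=1$, so $e/\nu\pm g\preceq e$ by (2.2).

(ii) We may take $c,c'\in\operatorname{int}C$. For $\varepsilon>0$, all zeros of $t\mapsto P(e+i\varepsilon c'+tc)$ lie in the open lower half-plane. Hence its logarithmic derivative at $0$ has nonpositive imaginary part. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\langle c,c'\rangle_e\ge0$. The second assertion follows because $t\mapsto\operatorname{tr}_{e+tc'}c$ has derivative $-\langle c,c'\rangle_{e+tc'}$. $\square$

## 3. The seminorm of a convex process and the gain

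For a linear map $J:\mathbb R^v\to\mathbb R^m$, let $Td=Jd-C$ and $E=\{Jd:\|d\|\le1\}$. The function

$$\|T^{-1}y\|=\min\{\|d\|:y\preceq Jd\}\in[0,+\infty]$$

is sublinear and increasing with respect to $\preceq$. Define

$$N(y)=\max\{\|T^{-1}y\|,\|T^{-1}(-y)\|\},\qquad W=\mathrm R(T)\cap-\mathrm R(T). \tag{3.1}$$

Then $N$ is a seminorm on the subspace $W$, with kernel $\operatorname{lin}C$. Moreover,

$$N(Jd)\le\|d\|,\qquad N(y)\le\|T^{-1}z\|\quad\text{whenever }\pm y\preceq z. \tag{3.2}$$

**Definition 3.1.** Let $\delta(J)$ be the least $\delta\ge1$ such that $q\le N\le\delta q$ for some Euclidean seminorm $q$ on $W$.

Now let $J=F'(x_0)$, and let $\Omega$ be an open ball centered at $x_0$. The weak-Robinson condition of [11] requires $-F(x_0)\in\mathrm R(T)$ and $\mathrm R(F'(x))\subseteq\mathrm R(T)$ for $x\in\Omega$. Since $\mathrm R(F'(x))$ is a subspace, it then lies in $W$. We call the problem *admissible* if this condition holds and $F'$ is Lipschitz on $\Omega$. In that case

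$$L=\sup\left\{\frac{N\big((F'(x)-F'(x'))d\big)}{\|x-x'\|}:\ x\ne x'\in\Omega,\ \|d\|\le1\right\}.$$

For nonsingular $A$, let $K_A$ be the least Lipschitz modulus of $AF'$ on $\Omega$, and put

$$\tau_A=\sup\{N(y):y\in W,\ \|Ay\|\le1\},\qquad L_A=\tau_AK_A\ge L.$$

Under the Robinson condition, $\tau_A=\|(AT)^{-1}\|$, so $L_A$ is the constant in (1.2) for $(AF,AC)$. In general $\tau_A$ is the norm of the restriction of $(AT)^{-1}$ to $AW$. It is finite even if $\|T^{-1}\|=\infty$.

**Definition 3.2.** The *gain* $\kappa(C)$ is the supremum of $\inf_AL_A/L$ over all $v$ and all admissible problems with $L>0$. For an integer $\rho\ge1$, $\kappa_\rho(C)$ is the same supremum over problems with $\operatorname{rank}F'(x_0)\le\rho$. Thus $\kappa=\kappa_m$.

**Proposition 3.3.** *Every admissible problem satisfies $\inf_AL_A\le\delta(J)L$. Moreover,*

$$\kappa_\rho(C)=\sup\{\delta(J):\operatorname{rank}J\le\rho\},$$

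*and this value is approached by quadratic maps $F$.*

*Proof.* Let $q\le N\le\delta(J)q$, and choose $A$ with $\|Ay\|^2=q(y)^2+\varepsilon^2\|y\|^2$ on $W$. Then $\tau_A\le\delta(J)$ and $K_A\le L+\varepsilon K_I$. Letting $\varepsilon\to0$ proves the first assertion.

Conversely, fix $J$ with $N\not\equiv0$, and let $0<\varepsilon<1$. Choose $y_1,\dots,y_n\in W$ with $N(y_i)=1$ such that

$$\{y:N(y)\le1-\varepsilon\}\subseteq\operatorname{conv}\{\pm y_i\}+\operatorname{lin}C.$$

For $b\in W$, consider

$$F(x,z)=b+Jx+\tfrac12\sum_iz_i^2y_i \tag{3.3}$$

with the origin as starting point. This problem is admissible on every ball and has the seminorm $N$. Since $\sum_i|z_iw_i|\le\|z\|\|w\|$, we have

$$L=\max_iN(y_i),\qquad K_A=\max_i\|Ay_i\|. \tag{3.4}$$

In particular, $L=1$. The Euclidean seminorm

$$q(y)=(1-\varepsilon)K_A^{-1}\min_{l\in\operatorname{lin}C}\|A(y+l)\|$$

satisfies $q\le N\le(1-\varepsilon)^{-1}L_A\,q$. Thus $L_A\ge(1-\varepsilon)\delta(J)$ for every $A$. $\square$

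**Lemma 3.4.** (i) *If $Y$ is a subspace, then $\kappa_\rho(C\cap Y)\le\kappa_\rho(C)$.*

(ii) *We have $\kappa_\rho(C)=\kappa_\rho(C_0)$, where the latter is read as $1$ if $p=0$.*

(iii) *If $J'$ is a linear map into $\mathbb R^m$ and $J_\varepsilon(d,w)=Jd+\varepsilon J'w$, then $\delta(J)\le\liminf_{\varepsilon\to0}\delta(J_\varepsilon)$.*

*Proof.* (i) If $\mathrm R(J)\subseteq Y$, the seminorm for $C\cap Y$ is the restriction of that for $C$.

(ii) Since $N$ factors through $\mathbb R^m/\operatorname{lin}C$, we may assume that $C$ is pointed. Let $V=J^{-1}(\operatorname{span}C)$, and let $N_0$ be the seminorm of $J|_V:V\to\operatorname{span}C$. Each $y\in W$ is uniquely of the form $Jd'+y_0$ with $d'\in V^\perp$ and $y_0\in\operatorname{span}C$. Further, $y\preceq Jd$ if and only if $d-d'\in V$ and $y_0\preceq J(d-d')$. Therefore

$$N(y)^2=\|d'\|^2+N_0(y_0)^2,$$

and so $\delta(J)\le\delta(J|_V)$. The opposite inequality between the gains follows from (i).

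(iii) The seminorms $N_\varepsilon$ of $J_\varepsilon$ satisfy $N_\varepsilon\le N$. They converge pointwise to $N$ on $W$, because $C$ is closed and the minimizing pairs $(d,w)$ are bounded. The Euclidean seminorms realizing $\delta(J_\varepsilon)$ are bounded by $N$ on $W$, so we can pass to the limit along a subsequence. $\square$

We use (iii) in two ways. Taking $J'=I$ shows that $\kappa(C)$ is unchanged if only problems satisfying the Robinson condition are admitted. For proper $C$, taking $J'$ of rank one lets us assume in upper bounds that $\mathrm R(J)$ meets $\operatorname{int}C$, at the cost of raising the rank by at most one. Then $W=\mathbb R^m$ and $N$ is a norm.

## 4. Upper bounds for the gain

**Theorem 4.1.** *If $C_0$ is a hyperbolicity cone of degree $\nu$, then*

$$\kappa(C)^2\le1+\binom\nu2.$$

*If $C_0$ has any $\nu$-normal barrier, then $\kappa(C)^2\le1+(\nu-1)^2$.*

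*Proof.* By Section 3, we may assume that $C$ is proper and $\mathrm R(J)$ meets $\operatorname{int}C$. We may also assume that $\nu>1$, since $\delta(J)=1$ in dimension one. Let $e$ minimize the barrier $f$ over $E\cap\operatorname{int}C$. The first-order condition gives

$$\operatorname{tr}_e(Jd)\le\nu\|d\|\quad\text{for all }d. \tag{4.1}$$

Put $\omega=\nu^2/2$ in the hyperbolic case and $\omega=\nu(\nu-1)$ in the general case. Since $e\in\mathrm R(J)$, the formula

$$q(y)^2=\min\{\|d\|^2+\omega^{-1}\|g\|_e^2:\ y=Jd+g,\ \operatorname{tr}_eg=0\} \tag{4.2}$$

defines a Euclidean norm on $\mathbb R^m$.

As $N(e)\le1$, Lemma 2.1(i) and (3.2) give $N(Jd+g)\le\|d\|+\sqrt{1-1/\nu}\,\|g\|_e$ whenever $\operatorname{tr}_eg=0$. Hence

$$N\le\sqrt{1+\omega(1-1/\nu)}\;q. \tag{4.3}$$

In each case this is the asserted constant. It remains to prove $q\le N$.

Let $N(y)\le1$. There are $d_1,d_2$ of norm at most one with

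$$c_1=Jd_1-y\in C,\qquad c_2=Jd_2+y\in C.$$

Put $t=\operatorname{tr}_e(c_1+c_2)/\nu$. By (4.1), $0\le t\le\|d_1+d_2\|$. Choose $\theta\in[0,1]$ with $\operatorname{tr}_ec_1=(1-\theta)\nu t$ and $\operatorname{tr}_ec_2=\theta\nu t$. Then $y=Jd+g$, where

$$d=\theta d_1-(1-\theta)d_2,\qquad g=a-b,\qquad a=(1-\theta)c_2,\qquad b=\theta c_1.$$

Both $a$ and $b$ have trace $\nu s$, with $s=\theta(1-\theta)t$. In particular, $\operatorname{tr}_eg=0$. Since $\theta(1-\theta)\le1/4$,

$$\begin{aligned}\|d\|^2&=\theta\|d_1\|^2+(1-\theta)\|d_2\|^2-\theta(1-\theta)\|d_1+d_2\|^2\\&\le1-\theta(1-\theta)t^2\le1-4s^2.\end{aligned} \tag{4.4}$$

In the hyperbolic case, Lemma 2.1(ii) and (2.2) give

$$\|g\|_e^2\le\|a\|_e^2+\|b\|_e^2\le2\nu^2s^2=4\omega s^2.$$

In the general case, $\|a-se\|_e^2=\|a\|_e^2-\nu s^2\le\omega s^2$, and likewise for $b$. So again $\|g\|_e^2\le4\omega s^2$. Together with (4.4), this gives $q(y)\le1$. $\square$

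**Remark 4.2.** When $C$ is proper and $\mathrm R(J)$ meets $\operatorname{int}C$, the coordinates are explicit. The norm (4.2) is $\|Ay\|$ for

$$A=\Big(JJ^T+\omega\big(f''(e)^{-1}-\nu^{-1}ee^T\big)\Big)^{-1/2}.$$

This matrix depends only on $F'(x_0)$ and the barrier, and is found by solving one convex program.

For a product of many cones, applying Theorem 4.1 to the sum of the barriers is wasteful. The next theorem shows that the barrier parameters can be added in squares.

**Theorem 4.3.** *Let $C_0=C_1\times\dots\times C_k$, where $C_j$ has a $\nu_j$-normal barrier $f_j$. Then*

$$\kappa(C)^2\le1+\sum_j\nu_j^2. \tag{4.5}$$

*If each $C_j$ is a hyperbolicity cone of degree $\nu_j$, then also*

$$\kappa_\rho(C)^2\le1+5\sum_j\nu_j\min\{\nu_j,\rho+1\}. \tag{4.6}$$

*Proof.* Assume again that $C$ is proper and $\mathrm R(J)$ meets $\operatorname{int}C$. For (4.6) we may take $n:=\operatorname{rank}J\le\rho+1$. Define

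$$G=\{e\in C:\ \|T^{-1}(a_1e_1,\dots,a_ke_k)\|\le\|a\|\ \text{ for all }a\in\mathbb R_+^k\}.$$

This set is convex and closed, and it is bounded because $N\le\sqrt k$ on it. It contains $E\cap C$, because $(a_js_j)_j\preceq(\max_ja_j)s$ for $s\in C$.

*Step 1.* Suppose that $e\in G\cap\operatorname{int}C$ and $\omega>0$ satisfy

$$\sum_j\|g_j\|_{e_j}^2\le\omega\quad\text{whenever }\pm g\preceq s\text{ and }s\in E. \tag{4.7}$$

We claim that $\delta(J)^2\le1+\omega$. Put

$$q(y)^2=\min\Big\{\|d\|^2+\omega^{-1}\sum_j\|g_j\|_{e_j}^2:\ y=Jd+g\Big\}.$$

By (2.2), (3.2) and the definition of $G$, we have $N(g)^2\le\sum_j\|g_j\|_{e_j}^2$. Thus $N\le\sqrt{1+\omega}\,q$.

If $N(y)\le1$, take $d_1,d_2$ as in the preceding proof, and set $d=(d_1-d_2)/2$, $d'=(d_1+d_2)/2$ and $g=y-Jd$. Then $\pm g\preceq Jd'$. By (4.7) and homogeneity,

$$q(y)^2\le\|d\|^2+\|d'\|^2\le1.$$

This proves the claim.

*Step 2.* Given weights $w_j>0$, let $e$ minimize $\sum_jw_jf_j(e_j)$ over $G\cap\operatorname{int}C$. Fix $s\in E\cap C$ and put $t_j=\operatorname{tr}_{e_j}s_j/\nu_j\ge0$. We claim that

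$$\sum_jw_j\nu_jt_j^2\le\sum_jw_j\nu_j. \tag{4.8}$$

For small $\varepsilon\ge0$, let

$$e_j(\varepsilon)=\sqrt{(1-\varepsilon)(1-\varepsilon t_j^2)}\;e_j+\varepsilon t_js_j.$$

For $a\in\mathbb R^k_+$, sublinearity and the Cauchy–Schwarz inequality give

$$\|T^{-1}(a_je_j(\varepsilon))_j\|\le\sqrt{1-\varepsilon}\,\Big(\sum_ja_j^2(1-\varepsilon t_j^2)\Big)^{1/2}+\sqrt\varepsilon\,\Big(\varepsilon\sum_ja_j^2t_j^2\Big)^{1/2}\le\|a\|.$$

Thus $e(\varepsilon)\in G$. The derivative of $f_j(e_j(\varepsilon))$ at $\varepsilon=0$ is $\nu_j(1-t_j^2)/2$, and (4.8) follows from the minimality of $e$.

*Step 3.* Take $w_j=\nu_j$. If $\pm g\preceq s\in E$, then $s\in C$, and (2.2) gives

$$\|g_j\|_{e_j}\le\tfrac12\|s_j+g_j\|_{e_j}+\tfrac12\|s_j-g_j\|_{e_j}\le\nu_jt_j.$$

By (4.8), condition (4.7) holds with $\omega=\sum_j\nu_j^2$. This proves (4.5).

*Step 4.* In the hyperbolic case take $w_j=\min\{\nu_j,n\}$. Choose a basis $s^1,\dots,s^n$ of $\mathrm R(J)$ in $E\cap C$ whose determinant has maximal absolute value, and let $\bar s$ be its mean. By Cramer's rule, every $s\in E\cap C$ has coordinates in $[-1,1]$ in this basis. Hence $s\preceq n\bar s$.

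Let $e'=(e+\bar s)/2\in G\cap\operatorname{int}C$, and suppose that $\pm g\preceq s\in E$. Then $s\preceq2ne'$. Lemma 2.1(ii) gives

$$\operatorname{tr}_{e'_j}s_j\le2\nu_jt_j,\qquad \|g_j\|_{e_j'}\le\|s_j\|_{e_j'},\qquad \|s_j\|_{e_j'}^2\le2n\operatorname{tr}_{e_j'}s_j.$$

Combining these with (2.2), we obtain

$$\|g_j\|_{e_j'}^2\le\min\{4\nu_j^2t_j^2,\ 4n\nu_jt_j\}\le w_j\nu_j(4t_j^2+1).$$

By (4.8), condition (4.7) holds for $e'$ with $\omega=5\sum_jw_j\nu_j$. This proves (4.6). $\square$

## 5. Applications

### 5.1. Polyhedral and Lorentz cones

Let $\ell$ be the greatest length of a chain of faces $\{0\}=\mathcal F_0\subsetneq\dots\subsetneq\mathcal F_\ell=C_0$.

**Theorem 5.1.** *If $p\le1$, then $\kappa(C)=1$. If $p\ge2$, then*

$$\sqrt2\le\sqrt\ell\le\kappa_1(C)\le\kappa(C)\le\sqrt p.$$

*In this case $\kappa(C)=\sqrt p$ for every polyhedral $C$, and $\kappa(C)=\sqrt2$ if and only if $C_0$ is a Lorentz cone.*

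*Proof.* By Lemma 3.4 we may assume that $C$ is proper and $p\ge1$. John's theorem gives $\kappa(C)\le\sqrt p$. We have $\ell\ge2$ if $p\ge2$, and $\ell=p$ for polyhedral cones. For $e\in C$, the map $Jt=te$ on $\mathbb R$ has

$$N(y)=\min\{t\ge0:\pm y\preceq te\}. \tag{5.1}$$

Fix $0<\varepsilon<1$. We construct $b_i\in\mathcal F_i$ inductively so that $e^i=b_1+\dots+b_i$ satisfies

$$(1-\varepsilon)e^i-b_j\notin C\quad\text{for }j\le i.$$

Take for $b_{i+1}$ a small positive multiple of a point of $\mathcal F_{i+1}\setminus\mathcal F_i$. The conditions for $j\le i$ persist because $C$ is closed. Failure of the new condition would mean $\varepsilon b_{i+1}\preceq(1-\varepsilon)e^i\in\mathcal F_i$, which forces $b_{i+1}\in\mathcal F_i$.

With $e=e^\ell$ in (5.1), we have $N(b_j)\ge1-\varepsilon$ and $N(\sum_j\pm b_j)\le1$. If $q\le N\le\delta q$, then (2.1) yields

$$1\ge\sum_jq(b_j)^2\ge\ell(1-\varepsilon)^2/\delta^2.$$

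Thus $\kappa_1(C)\ge\sqrt\ell$.

A Lorentz cone is a hyperbolicity cone of degree two, so its gain is $\sqrt2$ by Theorem 4.1. Conversely, let $\kappa(C)=\sqrt2$. Take $e\in\operatorname{int}C$ in (5.1) and a Euclidean norm $q$ with $q\le N\le\sqrt2\,q$. In any plane $\Pi$ containing $0$ and $e$, write $e=a+b$ with $a,b$ on the two boundary rays of $C\cap\Pi$, and put $g=a-b$. The vectors $a,b,e,g$ all have $N$-norm one. Hence

$$2\ge q(e)^2+q(g)^2=2q(a)^2+2q(b)^2\ge2.$$

Equality forces $q(e)=q(g)=1$ and $q(a)=q(b)$. Thus $e$ and $g$ are $q$-orthonormal, and $C\cap\Pi=\{te+sg:|s|\le t\}$. Since $\Pi$ was arbitrary, $C$ is the Lorentz cone of $q$ with axis $e$. $\square$

### 5.2. Symmetric cones

Let $\mathbb S^r_+$ be the cone of real positive semidefinite matrices of order $r$. The irreducible symmetric cones are the half-line, the Lorentz cones of dimension at least three, and the cones of positive semidefinite Hermitian matrices over the reals, the complex numbers, the quaternions or, in order three, the octonions [3]. One of rank $r$ is a hyperbolicity cone of degree $r$, and has a linear section isomorphic to $\mathbb S^r_+$.

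In view of Lemma 3.4(i), it suffices to prove lower bounds for $C=\prod_j\mathbb S^{r_j}_+$. We use maps $J$ for which the $j$th block of $Jd$ is diagonal with trace at most $r_j\|d\|$. For such maps,

$$N(y)\ge|\sigma^Ty_j\sigma|/r_j\quad\text{for all }\sigma\in\{-1,1\}^{r_j}. \tag{5.2}$$

Let $S_{il}$ be the matrix with ones in positions $(i,l)$ and $(l,i)$ and zeros elsewhere. A matrix in one block is identified with its extension by zero to the other blocks.

**Theorem 5.2.** *Let $C_0$ be a product of $k\ge1$ irreducible symmetric cones of ranks $r_1,\dots,r_k$. Then*

$$\sum_j\Big(1+\binom{r_j}2\Big)\le\kappa(C)^2\le1+\sum_jr_j^2.$$

*If $k=1$, then $\kappa(C)^2=1+\binom{r_1}2$.*

*Proof.* By Theorems 4.1 and 4.3, only the lower bound remains. For $t\in\mathbb R$ and vectors $h_j\in\mathbb R^{r_j}$ with zero sum, set

$$J(t,h)=\big(tI+\varepsilon^{-1}\operatorname{Diag}h_j\big)_j. \tag{5.3}$$

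In block $j$, consider the $n_j=1+\binom{r_j}2$ matrices $Y_{j,0}=I$ and $Y_{j,il}=\frac{r_j}2S_{il}$ for $i<l$. Each satisfies $\pm Y\preceq I+\operatorname{Diag}h$ for some $h$ with zero sum and $\|h\|\le r_j$.

Form a random $y$ by choosing one of these matrices and a sign, uniformly and independently in each block. Then $N(y)^2\le1+\varepsilon^2\sum_jr_j^2$. If $q\le N\le\delta q$, it follows that

$$\sum_j\frac1{n_j}\sum_\alpha q(Y_{j,\alpha})^2=\mathbb E\,q(y)^2\le1+\varepsilon^2\sum_jr_j^2. \tag{5.4}$$

On the other hand, the matrix $X^\sigma=Y_{j,0}+\sum_{i<l}\sigma_i\sigma_lY_{j,il}$ satisfies $\sigma^TX^\sigma\sigma=r_jn_j$. So $N(X^\sigma)\ge n_j$ by (5.2). The functions $1$ and $\sigma_i\sigma_l$ are orthonormal for uniform $\sigma$, and (2.1) gives

$$\sum_\alpha q(Y_{j,\alpha})^2=\mathbb E\,q(X^\sigma)^2\ge n_j^2/\delta^2.$$

Insert this in (5.4) and let $\varepsilon\to0$. $\square$

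The two bounds differ by a factor of at most $5/2$, because $1+r^2\le\frac52\big(1+\binom r2\big)$ for every integer $r\ge1$.

**Theorem 5.3.** *Let $C$ be as in Theorem 5.2, and put $M=\sum_jr_j\min\{r_j,\rho\}$. Then*

$$M/16\le\kappa_\rho(C)^2\le11M.$$

*Proof.* The upper bound follows from (4.6). For $\rho=1$, the lower bound follows from Theorem 5.1, since $\ell\ge\sum_jr_j$.

Let $\rho\ge2$. Round $\rho$ and all $r_j$ down to powers of two. This does not increase the gain, and it divides $M$ by at most four. It therefore suffices to prove $\kappa_\rho^2\ge M/4$ for powers of two. Write $\rho_j=\min\{r_j,\rho\}$.

Regard $u\in\mathbb R^\rho$ as a step function on the $\rho$ equal subintervals of $[0,1)$, with mean $\bar u$. Give this space the Euclidean norm $(\bar u^2+\varepsilon^2\|u-\bar u\|_{L^2}^2)^{1/2}$. Let the $j$th block of $Ju$ be the diagonal matrix of the averages of $u$ over the $r_j$ equal subintervals. Then $\operatorname{rank}J\le\rho$, and (5.2) holds.

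Choose one of the $\rho$ subintervals in each half of $[0,1)$, uniformly and independently. Let $u$ equal $\rho/2$ on these two and zero elsewhere. Its norm is $1+O(\varepsilon^2)$. If $r_j\ge2$, the diagonal of $(Ju)_j$ equals $\rho_j/2$ on two index sets $P_j,P_j'$ of size $r_j/\rho_j$, one in each half of the indices, and vanishes elsewhere. Put

$$y_j=\frac{\rho_j}2\sum_{i\in P_j}\pm S_{i\pi(i)},$$

where $\pi:P_j\to P_j'$ is a uniformly random bijection. If $r_j=1$, put $y_j=\pm1$. All signs are uniform and independent. Then $\pm y\preceq Ju$, so $N(y)\le1+O(\varepsilon^2)$.

Let $q\le N\le\delta q$. For $r_j\ge2$, each pair $i\le r_j/2<l$ occurs with probability $4/(r_j\rho_j)$. Hence block $j$ contributes to $\mathbb E\,q(y)^2$ the amount

$$\frac{\rho_j}{r_j}\sum_{i\le r_j/2<l}q(S_{il})^2=\frac{\rho_j}{r_j}\,\mathbb E\,q\Big(\sum_{i\le r_j/2<l}\sigma_i\sigma_lS_{il}\Big)^2\ge\frac{\rho_jr_j}{4\delta^2}.$$

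The inequality holds because the last matrix has $N$-norm at least $r_j/2$, by (5.2). A block with $r_j=1$ contributes at least $1/\delta^2$. Summing over $j$ and letting $\varepsilon\to0$ completes the proof. $\square$

### 5.3. Convergence criteria

The next corollary answers the question of Section 1.

**Corollary 5.4.** (i) *Suppose that the Robinson condition holds, $F'$ is Lipschitz on $\Omega\supseteq\mathbf B(x_0,2\xi)$, and $2\kappa(C)L\xi<1$. Then (1.2) holds for $(AF,AC)$ for some nonsingular $A$.*

(ii) *For every $h>1/(2\kappa(C))$ there is a quadratic $F$ satisfying the Robinson condition, with $L\xi=h$, such that (1.2) fails for $(AF,AC)$ for every nonsingular $A$.*

*In particular, (1.3) covers problems that (1.2) misses in all coordinates whenever $p\ge2$.*

*Proof.* Assertion (i) follows from Proposition 3.3. For (ii), take a surjective $J$ with $\delta(J)>1/(2h)$, which exists by Lemma 3.4(iii). Use (3.3) with small $\varepsilon$ and with $b\notin C$ scaled so that $\xi=h$. The last assertion follows from Theorem 5.1. $\square$

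**Remark 5.5.** For pointed $C$, the same factor governs point estimates. Let $F$ be analytic and satisfy the weak-Smale condition of [11], and put

$$\gamma=\sup_{k\ge2}\Big(\frac{\|T^{-1}F^{(k)}(x_0)\|}{k!}\Big)^{\frac1{k-1}},\qquad \gamma_A=\sup_{k\ge2}\Big(\frac{\tau_A\|AF^{(k)}(x_0)\|}{k!}\Big)^{\frac1{k-1}}.$$

Choosing $\|Ay\|=q(y)$ on $W$, with $q$ as in Definition 3.1, gives $\gamma_A\le\kappa(C)\gamma$. The factor is best possible, since quadratic maps have $\gamma=L/2$ and $\gamma_A=L_A/2$.

The earlier criterion of [9, Corollary 4.3] uses the residual in place of $\xi$. For the present iteration, under the Robinson and Lipschitz conditions, it reads $2H_A\le1$ in the coordinates $A$, where

$$H_A=\tau_A^2K_A\,d(AF(x_0),AC).$$

**Proposition 5.6.** *If $p\ge2$, every admissible problem with the Robinson condition satisfies*

$$\inf_AH_A\le2\sqrt{\kappa(C)^2-1}\;L\xi.$$

*For $C=\mathbb S^r_+$, $r\ge2$, this factor equals $\sqrt{2r(r-1)}$ and is best possible.*

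*Proof.* We may assume that $\xi>0$. Let $y_0=J(x_1-x_0)/\xi$. Then $N(y_0)\le1$ and $d(AF(x_0),AC)\le\xi\|Ay_0\|$.

Take $\delta>\kappa(C)\ge\sqrt2$ and a Euclidean seminorm $q$ with $q\le N\le\delta q$. Define $\theta\in(0,1)$ by $1-\theta=\delta^2/(2\delta^2-2)$, and put

$$\tilde q(y)^2=\min_{s\in\mathbb R}\Big\{\frac{\delta^2q(y-sy_0)^2}{1-\theta}+\frac{s^2}\theta\Big\}.$$

The Cauchy–Schwarz inequality gives $N\le\tilde q$, and taking $s=0$ gives $\tilde q\le\sqrt{2\delta^2-2}\,N$. Since $q(y_0)\le1$, we also have

$$\tilde q(y_0)^2\le\big((1-\theta)\delta^{-2}+\theta\big)^{-1}=2.$$

Choose $A$ with $\|Ay\|^2=\tilde q(y)^2+\varepsilon^2\|y\|^2$, and let $\varepsilon\to0$ and $\delta\downarrow\kappa(C)$. This proves the inequality. Its sharpness is shown in Example 5.7. $\square$

For $C=\mathbb R^2_-$ the factor is $2$. Thus the factor $2$ exhibited in fixed coordinates in [11, Example 5.13] cannot be exceeded by any problem with that cone once the coordinates are optimized.

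**Example 5.7.** Let $C=\mathbb S^r_+$ with $r\ge2$, and let $\xi>0$. With $h\in\mathbb R^r$ ranging over the vectors with zero sum, set

$$F(t,h,z)=(t-\xi)I+\varepsilon^{-1}\operatorname{Diag}h+\tfrac12z_0^2I+\frac r4\sum_{i<l}z_{il}^2S_{il},$$

and start at the origin. This is (3.3) with the map (5.3) and the matrices $Y_0=I$ and $Y_{il}=\frac r2S_{il}$. The Robinson condition holds, the first step has length $\xi$, and $1\le L\le\sqrt{1+\varepsilon^2r^2}$.

Scale any nonsingular $A$ so that $\tau_A=1$, and let $\|\cdot\|_*$ be the norm dual to $\|A\cdot\|$. Put $\lambda_0(y)=\operatorname{tr}y/r$ and $\lambda_{il}(y)=2y_{il}/r$, so that $\lambda_\alpha(Y_\alpha)=1$. By (5.2),

$$\Big\|\lambda_0+\sum_{i<l}\sigma_i\sigma_l\lambda_{il}\Big\|_*\le1\quad\text{for every }\sigma.$$

Hence $\sum_\alpha\|\lambda_\alpha\|_*^2\le1$ by (2.1). By (3.4), $K_A\ge1/\|\lambda_\alpha\|_*$ for each $\alpha$. Writing $a=\|\lambda_0\|_*^2$ and using $\lambda_0\ge0$ on $C$, we obtain

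$$L_A^2\ge1+\binom r2,\qquad K_A^2\ge\frac1{1-a}\binom r2,\qquad d(AF(0),AC)\ge\frac\xi{\sqrt a}.$$

Since $a(1-a)\le1/4$, it follows that $H_A\ge\sqrt{2r(r-1)}\,\xi$. As $\varepsilon\to0$, this family approaches equality in both Theorem 4.1 and Proposition 5.6.

For instance, take $r=3$, $\xi=0.3$ and $\varepsilon=0.1$. Then $2L\xi<0.63$, so (1.3) guarantees convergence. Yet $2L_A\xi\ge1.2$ and $2H_A>2$ for every nonsingular $A$.

## References

[1] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal. **16** (1979), 1–10.

[2] M. Epelman and R. M. Freund, *A new condition measure, preconditioners, and relations between different measures of conditioning for conic linear systems*, SIAM J. Optim. **12** (2002), 627–655.

[3] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

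[4] O. P. Ferreira, *A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition*, arXiv:1403.2462.

[5] O. P. Ferreira and G. N. Silva, *Inexact Newton's method to nonlinear functions with values in a cone*, arXiv:1510.01947.

[6] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech. **8** (1959), 957–965.

[7] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res. **22** (1997), 350–377.

[8] F. John, *Extremum problems with inequalities as subsidiary conditions*, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, pp. 187–204.

[9] C. Li and K. F. Ng, *Majorizing functions and convergence of the Gauss-Newton method for convex composite optimization*, SIAM J. Optim. **18** (2007), 613–642.

[10] C. Li and K. F. Ng, *Convergence analysis of the Gauss-Newton method for convex inclusion and convex-composite optimization problems*, J. Math. Anal. Appl. **389** (2012), 469–485.

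[11] C. Li and K. F. Ng, *Convergence analysis of the Gauss-Newton method for convex inclusion problems and convex composite optimization*, Pure Appl. Funct. Anal. **5** (2020), 591–619.

[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[13] Yu. Nesterov and L. Tunçel, *Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems*, arXiv:1412.1857.

[14] J. Peña and V. Roshchina, *A data-independent distance to infeasibility for linear conic systems*, arXiv:1805.09494.

[15] J. Peña, V. Roshchina and N. Soheili, *Some preconditioners for systems of linear inequalities*, Optim. Lett. **8** (2014), 2145–2152.

[16] S. M. Robinson, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math. **19** (1972), 341–347.

[17] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*, Longman, Harlow, 1989.
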